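# Least pth Power Quantization in PCM

Claude

*Autonomous unpublished manuscript*

**Abstract—** Lloyd showed that in pulse-code modulation (PCM) the mean square of the noise waveform equals the mean square error of one sample. A least squares quantizer can therefore be designed from the amplitude distribution alone. This paper finds how much can be lost by designing in the same way when the loss is the $p$th power, $1<p<\infty$. The signal is assumed to be band-limited, with stationary samples of finite $p$th moment, and to have no component at the band edges before or after quantization. The best upper and lower bounds are obtained for the ratio of the $L^p$ norm of the noise waveform to that of a sample error. It follows that a quantizer which is optimum for one sample is within the factor $\cot(\pi/2p^*)$ of optimum for the waveform, where $p^*=\max\{p,p/(p-1)\}$. No smaller factor holds for all strictly stationary signals and all numbers of quanta. The proof determines both best constants in the Plancherel–Pólya sampling inequalities at the Nyquist rate for $1<p<\infty$.

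## I. INTRODUCTION

An ideal PCM system samples a band-limited signal, replaces each sample by one of finitely many voltages, and interpolates. We take the sampling interval as the unit of time, so that the signal is

$$s(t)=\sum_{j=-\infty}^{\infty}s(j)K(t-j),\qquad K(t)=\frac{\sin\pi t}{\pi t}.\tag{1}$$

If quantization adds the error $z_j$ to the $j$th sample, the output differs from the signal by the noise waveform

$$n(t)=\sum_{j=-\infty}^{\infty}z_jK(t-j).\tag{2}$$

Lloyd's theory [1] starts from the identity $E\{n^2(t)\}=E\{z_0^2\}$, which turns a problem about waveforms into a problem about one random variable. The latter problem has since been studied thoroughly for other loss functions, especially the $p$th power [2], [3]. The identity, however, is special to the square. Lloyd remarks on this in the note added to his paper in 1981, and leaves the general case aside.

For $p\ne2$, the mean of $|n(t)|^p$ varies between sampling instants and depends on the joint distribution of all the samples. A quantizer designed for one sample thus minimizes the wrong quantity. Our question is by what factor its noise waveform can exceed that of the best quantizer with the same number of quanta.

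## II. SIGNALS AND SCHEMES

Throughout, $1<p<\infty$. We call a real, strictly stationary sequence $z=(z_j)$ *admissible* if $E|z_0|^p<\infty$ and

$$\frac1m\sum_{j=1}^m(-1)^jz_j\longrightarrow0\quad\text{in }L^p.\tag{3}$$

This is the condition of [1, Appendix A] that there be no component at the band edges. It holds, for example, if the sequence is mixing or has an odd period. The symmetric partial sums of (2) converge in $L^p$, as shown in our Appendix A.

By a *signal* we mean a process of the form (1) whose samples are strictly stationary with finite $p$th moment. We also require that $\varphi(s(j))$ be admissible for every Borel function $\varphi$ with $E|\varphi(s(0))|^p<\infty$.

A *scheme* with $\nu$ quanta is a Borel function $y$ taking at most $\nu$ values. Its errors are $z_j=y(s(j))-s(j)$.

## III. SAMPLE NOISE AND PROCESS NOISE

The *sample noise* $D$ and the *process noise* $N$ of an admissible sequence are defined by

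$$D^p=E|z_0|^p,\qquad N^p=\int_0^1E|n(t)|^p\,dt.$$

For a given signal, a scheme is *sample-optimum* if it minimizes $D$ among schemes with $\nu$ quanta. Such schemes exist [3]. We write $N_\nu$ for the infimum of $N$ over all schemes with $\nu$ quanta.

Put $p^*=\max\{p,p/(p-1)\}$ and

$$\beta=\frac{\pi}{2p^*},\qquad c_p=\Big(\frac1\pi\int_0^\pi|\cos\phi|^p\,d\phi\Big)^{1/p},\qquad A_p=\frac{c_p}{\cos\beta},\qquad B_p=\frac{c_p}{\sin\beta}.$$

Lloyd's identity has the following extension. *For every admissible sequence,*

$$A_pD\le N\le B_pD.\tag{4}$$

For $p=2$ both constants equal one.

If a sample-optimum scheme has sample noise $D$, then (4) shows that every scheme with $\nu$ quanta has process noise at least $A_pD$. Hence, *for every signal of Section II and every $\nu$, each sample-optimum scheme satisfies*

$$N\le\cot\Big(\frac{\pi}{2p^*}\Big)\,N_\nu.\tag{5}$$

The same comparison holds against a transmitter that chooses among $\nu$ fixed quanta after seeing the whole signal, provided its errors are admissible. Such a transmitter cannot lower the sample noise either.

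*None of the three constants in (4) and (5) can be improved. This remains true for sample-optimum schemes applied to bounded signals that are strictly stationary in continuous time, provided $\nu$ is unrestricted.* The signals showing this are constructed in Appendix B. We make no claim of sharpness for a fixed $\nu$ or a fixed amplitude distribution.

Appendix A reduces (4) to the following statement about a single waveform. *If $f$ is entire, of exponential type at most $\pi$, and in $L^p(\mathbb R)$, then*

$$A_p\Big(\sum_j|f(j)|^p\Big)^{1/p}\le\Big(\int_{-\infty}^\infty|f(t)|^p\,dt\Big)^{1/p}\le B_p\Big(\sum_j|f(j)|^p\Big)^{1/p},\tag{6}$$

*and both constants are best possible.*

Plancherel and Pólya [4] proved (6) with unspecified constants, and showed that such an $f$ is the $L^p$ limit of its sampling series. Lubinsky [5] identified the best constants with those of the Marcinkiewicz–Zygmund inequalities for polynomials, without evaluating them.

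We prove (6) in Sections IV–VI by regarding the sum over the samples as a function of the phase of the sampling clock. This function has two representations by positive measures, and the constants result from comparing them.

## IV. THE FIRST REPRESENTATION

We begin with a real periodic waveform whose frequencies lie strictly inside the band. Let its period $L$ be an even integer. It can then be written

$$f(t)=e^{-i\pi t}\sum_{k=1}^{L-1}b_ke^{2\pi ikt/L},\qquad b_{L-k}=\overline{b_k}.\tag{7}$$

Define the function of period $\pi$

$$S(\theta)=\sum_{j=1}^L|f(j+\theta/\pi)|^p.$$

Let $Z$ be the $L\times L$ matrix with ones just below the diagonal and zeros elsewhere, and let

$$U=Z+e^{2i\theta}(Z^*)^{L-1}.$$

This is a cyclic shift with $U^L=e^{2i\theta}I$. Its eigenvalues are $e^{2\pi i(j+\theta/\pi)/L}$, $j=1,\dots,L$, and its powers are

$$U^k=Z^k+e^{2i\theta}(Z^*)^{L-k},\qquad 1\le k\le L-1.$$

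With $R=\sum b_kZ^k$, the symmetry of the coefficients in (7) gives

$$e^{-i\theta}\sum_{k=1}^{L-1}b_kU^k=e^{-i\theta}R+e^{i\theta}R^*=X\cos\theta+Y\sin\theta.$$

Here $X=R+R^*$ and $Y=i(R^*-R)$ are Hermitian and do not depend on $\theta$. By (7), the eigenvalues of the left member are $(-1)^jf(j+\theta/\pi)$. Thus

$$S(\theta)=\operatorname{tr}|X\cos\theta+Y\sin\theta|^p.$$

We now use a theorem of Heinävaara [6]. For any two Hermitian matrices $X,Y$ of the same size, there is a positive measure $\mu_{X,Y}$ on the plane such that

$$\operatorname{tr}|xX+yY|^p=p(p+1)\int|xa+yb|^p\,d\mu_{X,Y}(a,b)$$

for all real $x,y$ and all $p>0$. Passing to polar coordinates and integrating out the radius, we obtain

$$S(\theta)=\int|\cos(\theta-\phi)|^p\,d\mu(\phi),\tag{8}$$

where $\mu$ is a positive measure on the angles modulo $\pi$. Averaging over $\theta$ shows that its total mass $|\mu|$ is finite and satisfies

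$$\int_0^L|f(t)|^p\,dt=c_p^p\,|\mu|.\tag{9}$$

## V. THE SECOND REPRESENTATION

We next fit a real sinusoid of the band-edge frequency to the waveform at each complex instant. Put $F(\zeta)=f(\zeta/\pi)$, where $\zeta=\xi+i\eta$ and $\eta>0$. Since

$$\operatorname{Im}(\cos\zeta\,\overline{\sin\zeta})=-\tfrac12\sinh2\eta\ne0,$$

there are unique real numbers $u(\zeta),v(\zeta)$ with $F=u\cos\zeta+v\sin\zeta$. They are

$$u=-\frac{2\operatorname{Im}(F\,\overline{\sin\zeta})}{\sinh2\eta},\qquad v=\frac{2\operatorname{Im}(F\,\overline{\cos\zeta})}{\sinh2\eta}.$$

Both functions have period $\pi L$ in $\xi$. They extend smoothly to $\eta=0$, since the numerators vanish there. They tend uniformly to zero as $\eta\to\infty$, since (7) gives $F=O(e^{(1-2/L)\eta})$.

Fix $\theta$, and rotate the pair $(u,v)$ to

$$u_\theta=u\cos\theta+v\sin\theta,\qquad v_\theta=-u\sin\theta+v\cos\theta.$$

Then $F=u_\theta\cos(\zeta-\theta)+v_\theta\sin(\zeta-\theta)$. Consequently

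$$u_\theta(\theta+\pi j)=(-1)^jf(j+\theta/\pi)\tag{10}$$

and, for $\eta>0$,

$$\frac{F(\zeta)}{\sin(\zeta-\theta)}=u_\theta\cot(\zeta-\theta)+v_\theta.\tag{11}$$

Let

$$h=-\operatorname{Im}\cot(\zeta-\theta)=\frac{\sinh2\eta}{\cosh2\eta-\cos2(\xi-\theta)}.$$

This is a periodic Poisson kernel. It tends to one as $\eta\to\infty$. As $\eta\to0$, the measure $h\,d\xi$ tends to a mass $\pi$ at each point $\theta+\pi j$.

The left member of (11) is analytic for $\eta>0$, and this has two consequences. First, taking imaginary parts shows that $hu_\theta$ is harmonic. Since $h$ is harmonic too,

$$2\nabla h\cdot\nabla u_\theta+h\,\Delta u_\theta=0.$$

Second, the Cauchy–Riemann equation reads

$$(\partial_\xi+i\partial_\eta)v_\theta=-\cot(\zeta-\theta)\,(\partial_\xi+i\partial_\eta)u_\theta.$$

The Jacobian of $(u_\theta,v_\theta)$ with respect to $(\xi,\eta)$ is therefore

$$J=h\,|\nabla u_\theta|^2\ge0.$$

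A rotation does not change a Jacobian, so *$J$ is independent of $\theta$*.

Let $\Phi$ be an even convex $C^2$ function with $\Phi(0)=0$. The two consequences together give

$$\Delta\big(h\,\Phi(u_\theta)\big)=\Phi''(u_\theta)\,J.$$

Hence the function

$$I(\eta)=\int_0^{\pi L}h\,\Phi(u_\theta)\,d\xi$$

satisfies $I''=\int_0^{\pi L}\Phi''(u_\theta)J\,d\xi\ge0$. It is convex and tends to zero at infinity, so $I(0+)=\int_0^\infty\eta I''(\eta)\,d\eta$. By (10), this says

$$\pi\sum_{j=1}^L\Phi\big(f(j+\theta/\pi)\big)=\int_0^\infty\!\!\int_0^{\pi L}\Phi''(u_\theta)\,J\,\eta\,d\xi\,d\eta.\tag{12}$$

We may take $\Phi(x)=|x|^p$ in (12). For $p<2$, this follows by monotone convergence from the functions with $\Phi_k''=\min\{k,\,p(p-1)|x|^{p-2}\}$.

Write $u+iv=re^{i\phi}$, so that $u_\theta=r\cos(\theta-\phi)$. Points with $r=0$ and $J>0$ are isolated and may be omitted. Let $\rho$ be the image of the measure $\pi^{-1}r^{p-2}J\eta\,d\xi\,d\eta$ under the angle $\phi$ modulo $\pi$. Then (12) becomes

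$$S(\theta)=p(p-1)\int|\cos(\theta-\phi)|^{p-2}\,d\rho(\phi).\tag{13}$$

The measure $\rho$ is positive and independent of $\theta$. Averaging (13) over $\theta$ shows that it is finite.

## VI. THE BEST CONSTANTS

Assume for the moment that $p$ is not an even integer, and write $\Lambda g=g''+p^2g$. The kernels of (8) and (13) are related, as distributions, by

$$\Lambda|\cos\phi|^p=p(p-1)|\cos\phi|^{p-2}.$$

Moreover, none of the Fourier coefficients

$$\frac1\pi\int_0^\pi|\cos\phi|^pe^{-2im\phi}\,d\phi=\frac{2^{-p}\,\Gamma(p+1)}{\Gamma(1+\frac p2+m)\,\Gamma(1+\frac p2-m)}$$

vanishes. Comparing the Fourier coefficients of (8) and (13), we find that $\mu=\Lambda\rho$. Since $\rho$ is positive,

$$\int g\,d\mu\ge0\qquad\text{whenever }\Lambda g\ge0.\tag{14}$$

This holds at first for smooth $g$ of period $\pi$. By smoothing, it holds for continuous $g$ with $\Lambda g\ge0$ as a distribution.

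Put $\gamma=\pi/(2p)$, and let $H$ be either of the functions

$$H_1=\operatorname{sgn}(p-2)\,\big(\cos^p\gamma-|\cos\phi|^p\big),$$

$$H_2=\operatorname{sgn}(p-2)\,\big(|\sin\phi|^p-\sin^p\gamma\big).$$

In both cases $H$ is even, $H'$ is absolutely continuous, $H(\gamma)=0$, and $\Lambda H$ is strictly increasing on $(0,\pi/2)$. We shall find a minorant of $H$ to which (14) applies.

The function

$$w=H'\cos p\phi+pH\sin p\phi$$

vanishes at $0$ and at $\gamma$, and $w'=(\Lambda H)\cos p\phi$. Hence $\Lambda H$ changes sign, from negative to positive, inside $(0,\gamma)$. It follows that $w\le0$ on $[0,\gamma]$ and that $\Lambda H>0$ on $[\gamma,\pi/2)$.

The derivative of $H/\cos p\phi$ is $w/\cos^2p\phi$. Thus $H/\cos p\phi$ decreases on $[0,\gamma)$ to the limit $k=-H'(\gamma)/p$. Define $g$, with period $\pi$, by

$$g(\phi)=\begin{cases}k\cos p\phi,&|\phi|\le\gamma,\\ H(\phi),&\gamma\le|\phi|\le\pi/2.\end{cases}$$

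Then $g\le H$. The values and first derivatives of the two pieces agree at $\pm\gamma$, so $\Lambda g\ge0$.

Since $\mu$ is positive, (14) now shows that every translate of $H$ has a nonnegative integral with respect to $\mu$. Apply this to $H_1(\phi)$ and $H_2(\phi-\pi/2)$. By (8), $S(0)$ lies between $|\mu|\sin^p\gamma$ and $|\mu|\cos^p\gamma$. We have $\beta=\gamma$ for $p>2$ and $\beta=\pi/2-\gamma$ for $p<2$, so in both cases

$$|\mu|\sin^p\beta\le S(0)\le|\mu|\cos^p\beta.$$

Together with (9), this gives

$$A_p^p\sum_{j=1}^L|f(j)|^p\le\int_0^L|f(t)|^p\,dt\le B_p^p\sum_{j=1}^L|f(j)|^p.\tag{15}$$

All three members are continuous in $p$, so (15) holds for even integers as well.

It remains to remove the periodicity. For an odd integer $T$, the periodized pulse is

$$K_T(t)=\sum_kK(t-kT)=\frac{\sin\pi t}{T\sin(\pi t/T)}.$$

It tends pointwise to $K$ as $T\to\infty$, and

$$|K_T(t)|\le\frac{C}{1+\operatorname{dist}(t,T\mathbb Z)}.\tag{16}$$

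Given a finite real sequence $(a_j)$, the function $\sum a_jK_T(t-j)$ has the form (7) with $L=2T$. Apply (15), divide by two, and let $T\to\infty$. Dominated convergence on $[-T/2,T/2]$, justified by (16), gives (6) for $\sum a_jK(t-j)$.

For complex $a_j$, apply this result to $\operatorname{Re}(e^{i\psi}a_j)$ and average the $p$th powers over $\psi$. Finally, every $f$ in (6) is the $L^p$ limit of its sampling series. This proves the inequalities (6).

## VII. EXAMPLES

The constants are approached by waveforms concentrated just inside the band edges. For $1/p<\alpha\le1$, consider the Bessel pulse

$$f_\alpha(t)=(\pi t)^{1/2-\alpha}J_{\alpha-1/2}(\pi t).$$

It is an even entire function of type $\pi$. Uniformly in $\alpha$, for $|t|\ge1$,

$$f_\alpha(t)=\sqrt{2/\pi}\;|\pi t|^{-\alpha}\Big[\cos\Big(\pi|t|-\frac{\pi\alpha}{2}\Big)+O(|t|^{-1})\Big].$$

As $\alpha$ decreases to $1/p$, the norms of the leading term diverge, while those of the remainder stay bounded. Therefore the three numbers

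$$\Big(\int|f_\alpha|^p\Big)^{1/p},\qquad\Big(\sum_j|f_\alpha(j)|^p\Big)^{1/p},\qquad\Big(\sum_j|f_\alpha(j+\tfrac12)|^p\Big)^{1/p}$$

are asymptotically in the proportion $c_p:\cos\gamma:\sin\gamma$. Of the two waveforms $f_\alpha(t)$ and $f_\alpha(t+\frac12)$, one approaches equality on the left of (6) and the other on the right. Both constants are thus best possible. Some values are given in Table I.

**TABLE I. Limits of $N/D$ and the Greatest Loss from Designing for One Sample**

| $p$ | $A_p$ | $B_p$ | $\cot\beta$ | $20\log_{10}\cot\beta$ (dB) |
|---|---|---|---|---|
| 4/3 | 0.719 | 1.736 | 2.414 | 7.66 |
| 3/2 | 0.781 | 1.353 | 1.732 | 4.77 |
| 2 | 1 | 1 | 1 | 0 |
| 3 | 0.868 | 1.503 | 1.732 | 4.77 |
| 4 | 0.847 | 2.045 | 2.414 | 7.66 |
| 6 | 0.853 | 3.183 | 3.732 | 11.44 |

The values midway between sampling instants are of separate interest. If $f=\sum(-1)^ka_kK(t-k)$, then

$$(-1)^jf(j+\tfrac12)=\frac1\pi\sum_k\frac{a_k}{j-k+\frac12},\tag{17}$$

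which is the Riesz–Titchmarsh transform of $(a_k)$ [7]. Applying (6) to $f(t)$ and to $f(t+\frac12)$ bounds its norm by $B_p/A_p$, and the Bessel pulses approach this bound. Hence *the transform (17) has norm $\cot(\pi/2p^*)$ on $\ell^p$ for every $1<p<\infty$.* The best earlier result known to us is that of Bañuelos and Kwaśnicki [8], who obtained this norm when $p$ or its conjugate is an even integer.

The case $p=4$ provides a check. Since $f^2$ has type at most $2\pi$, we have $\int|f|^4=\frac12\sum_j|f(j/2)|^4$. The previously known norm $1+\sqrt2$ of (17), which is also the norm of its inverse, then gives

$$A_4^4=9-6\sqrt2,\qquad B_4^4=9+6\sqrt2,$$

in agreement with our formulas.

Independent errors need not come near these limits. If they have mean zero and $p=4$, the identities $\sum_jK^2(t-j)=1$ and $\int K^4=2/3$ give

$$N^4=\tfrac23\,E\{z_0^4\}+\big(E\{z_0^2\}\big)^2.$$

For uniformly distributed errors this is $\frac{11}{9}D^4$.

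Finally, condition (3) cannot be dropped. If $z_j=\pm(-1)^j$, with one fair random sign, then $n(t)=\pm\cos\pi t$ and $N=c_pD<A_pD$.

## ACKNOWLEDGMENT

Several ideas used above are due to others. The positivity of $\mu$ rests on Heinävaara's theorem [6]. Ratios of harmonic functions, with the periodic Poisson kernel as denominator, were used for the discrete Hilbert transform by Bañuelos and Kwaśnicki [9], and (12) is an identity of Hardy–Stein type for such a ratio. Comparison of a band-limited function with a sinusoid of the limiting frequency is a classical device of Duffin and Schaeffer.

The minorants in Section VI follow the method of Pichorides [10]. They are of the kind used by Verbitsky [11] and Essén [12] to compare the norm of an analytic function with the norms of its real and imaginary parts. Appendix B uses the familiar phenomenon of superoscillation: a band-limited function can imitate any continuous function on a finite interval.

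## APPENDIX A

We derive (4) from (6). Realize the stationary sequence on sequence space, with shift $\tau$. For $g\in L^p$, write $g_j=g\circ\tau^j$.

Cotlar's theorem [13] states that, for an invertible measure-preserving transformation and $1<p<\infty$, the sums $\sum_{0<|j|\le m}g_j/j$ converge in $L^p$ and define a bounded operator. Taking the product with the interchange of two points gives the same conclusion with $(-1)^jg_j$ in place of $g_j$. Now

$$K(t-j)=-\frac{\sin\pi t}{\pi}\,\frac{(-1)^j}{j}+O(j^{-2}),\qquad j\ne0,$$

uniformly for $0\le t\le1$. Hence (2) converges in $L^p$, and $N\le CD$ for a constant $C$ independent of $g$. Both $N$ and $D$ are therefore continuous seminorms on $L^p$.

By the mean ergodic theorem for the isometry $g\mapsto-g\circ\tau$, condition (3) implies that $z_0$ is an $L^p$ limit of functions $g+g\circ\tau$ with $g$ bounded. It thus suffices to treat $z_j=g_j+g_{j+1}$ with $g$ bounded.

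For such a sequence, the sums of $(-1)^jz_j$ over blocks of consecutive indices telescope and are uniformly bounded. Put

$$f_m(t)=\sum_{j=0}^{m-1}z_jK(t-j).$$

Summation by parts gives

$$\big|f_m(t)-n(t)\mathbf 1_{[0,m]}(t)\big|\le\frac{C'}{1+|t|}+\frac{C'}{1+|t-m|},$$

where $C'$ depends only on the bound for $g$. The right member has bounded norm in $L^p(\mathbb R)$. By stationarity,

$$\Big(E\int|f_m|^p\Big)^{1/p}=m^{1/p}N+O(1),\qquad\Big(E\sum_j|f_m(j)|^p\Big)^{1/p}=m^{1/p}D.$$

Apply (6) to each realization of $f_m$, take expectations of the $p$th powers, and let $m\to\infty$. The result is (4).

## APPENDIX B

We now construct signals for which sample-optimum schemes approach equality in (4) and (5). The signals are strictly stationary but not ergodic.

Let $a=(a_0,\dots,a_{\ell-1})$ and $b=(b_0,\dots,b_{\ell-1})$ have nonzero real entries, with $\sum|a_j|^p=\sum|b_j|^p=1$. Assume that $M|a_j|^p$ and $M|b_j|^p$ are all integers, for some positive integer $M$. Write $\|a\|_*$ for the $L^p$ norm of $\sum a_jK(t-j)$. By truncating, shifting, and perturbing the samples of the Bessel pulses, we can make each of $\|a\|_*$ and $\|b\|_*$ as close as we please to either $A_p$ or $B_p$.

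Fix $1<\lambda<2$. For each small $\delta>0$, we shall find a signal, a number $\nu$, and a scale $\kappa>0$ such that every sample-optimum scheme has

$$D=(1+o(1))\,\kappa,\qquad N=(\|a\|_*+o(1))\,\kappa,\tag{18}$$

while

$$N_\nu\le(\lambda\|b\|_*+o(1))\,\kappa.\tag{19}$$

Here $o(1)$ refers to $\delta\to0$, with $a,b,\lambda$ fixed. Relation (18) shows that both constants in (4) are best possible. Taking $\|a\|_*$ near $B_p$, $\|b\|_*$ near $A_p$, and $\lambda$ near one shows the same for (5).

**The waveforms.** Choose $2M$ disjoint open voltage intervals of length 20, called *slots*. Each slot is given a type, an index, and an offset:

- $M|a_j|^p$ slots have type $a$, index $j$, and offset $a_j$;
- $M|b_j|^p$ slots have type $b$, index $j$, and offset $\lambda b_j$.

The *level* of a slot is its center minus its offset. A random *pattern* is obtained by choosing a type with a fair coin and then, for each $j$, choosing uniformly one slot of that type and index. The probability that a given slot is used, multiplied by the $p$th power of its absolute offset, is

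$$\frac1{2M}\ \text{ for type }a,\qquad\frac{\lambda^p}{2M}\ \text{ for type }b.\tag{20}$$

For each pattern, choose a polynomial $P$ with two properties. On $[j+\delta,j+1-\delta]$ it is within $\delta$ of the level of the chosen slot of index $j$. Outside $[-\delta,\ell+\delta]$ it lies above all the slots. To obtain $P$, use Weierstrass approximation on $[-2,\ell+2]$ and add a sufficiently high even power of $(2x-\ell)/(\ell+2)$.

For a large odd integer $T>1/\delta$, put

$$\sigma(t)=P\Big(\frac{T}{2\pi}\sin\frac{2\pi t}{T}\Big).$$

This has period $T$, and its frequencies lie strictly inside the band once $T>2\deg P$.

Call the intervals $[j,j+1)$ and $T/2-[j,j+1)$, taken modulo $T$, the two *plateaus* of index $j$. For $T$ large enough, the following holds outside a set of *exceptional* times of measure $O(\delta)$ per period. On a plateau, $\sigma$ is within $\delta$ of the corresponding level. Off the plateaus, it lies above all the slots.

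**The signal.** Let $Q$ be a finite set consisting of the centers and endpoints of the slots, together with further points outside the slots. Choose these so that every value outside the slots taken by one of the finitely many $\sigma$ is within $(\delta/T)^{1/p}$ of $Q$. Put $\nu=|Q|+M$.

With probability $\varepsilon$, let $s(t)=\sigma(t+\Theta)$, where the pattern is random and $\Theta$ is independent and uniform on $[0,T)$. Otherwise let $s$ be a constant chosen uniformly from $Q$. The small number $\varepsilon$ is chosen last, and we set $\kappa^p=\varepsilon/T$.

This signal is bounded, strictly stationary in continuous time, and represented by (1). All its realizations have the odd period $T$, so it satisfies the assumptions of Section II.

**Two schemes.** Define an ideal error sequence $z^a$ by putting $z^a_i=a_j$ when a pattern of type $a$ is sent and $i+\Theta$ lies on a plateau of index $j$. Put $z_i^a=0$ otherwise. Define $z^b$ in the same way, with values $\lambda b_j$. Their sample noises are exactly $\kappa$ and $\lambda\kappa$.

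When $z^a$ is not zero, each period contains one copy of $a$ and one reversed copy, at distance $T/2+O(1)$. By (16), the $L^p$ norm of the waveform of either copy tends to zero on the half period centered at the other. The same holds for $z^b$. Dominated convergence therefore gives

$$N(z^a)=(\|a\|_*+o(1))\,\kappa,\qquad N(z^b)=(\lambda\|b\|_*+o(1))\,\kappa.\tag{21}$$

Consider the nearest-quantum scheme whose quanta are $Q$ and the $M$ levels of type $b$. Constant signals incur no error. At nonexceptional plateau times, its error is within $\delta$ of $z^a$. The exceptional times and the times off the plateaus contribute $O(\delta)\kappa^p$ to the $p$th moment. Its error thus differs from $z^a$ by $o(\kappa)$ in $L^p$, and

$$\min D^p\le(1+o(1))\,\kappa^p.\tag{22}$$

Using the levels of type $a$ instead gives a scheme whose error differs from $z^b$ by $o(\kappa)$ in $L^p$. This difference is stationary and has period $T$. By (4) its process noise is $o(\kappa)$, and (19) follows from (21).

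**The sample-optimum schemes.** Any sample-optimum scheme uses a nearest quantum with probability one. Each point of $Q$ has probability at least $(1-\varepsilon)/|Q|$. For sufficiently small $\varepsilon$, (22) therefore forces a separate quantum to lie within $\delta$ of each point of $Q$.

At most $M$ quanta remain. Call a slot *unserved* if it contains none of them, so that at least $M$ slots are unserved. At a nonexceptional plateau time in an unserved slot, the nearest quantum is the one near the center. The error is then within $2\delta$ of the offset. By (20), these times contribute to $D^p$ the amount

$$\Big(\frac1M+o(1)\Big)\kappa^p\ \text{ for type }a,\qquad\Big(\frac{\lambda^p}M+o(1)\Big)\kappa^p\ \text{ for type }b.$$

Since $\lambda>1$, comparison with (22) shows that, for small $\delta$, the unserved slots are exactly those of type $a$. It also shows that all other contributions to $D^p$ total $o(\kappa^p)$. The error of the scheme therefore differs from $z^a$ by $o(\kappa)$ in $L^p$. Applying (4) to this difference and using (21), we obtain (18).
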